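# On the price of computational efficiency in online transitivity testing

Claude

*Autonomous unpublished manuscript*

**Abstract**
As its error probability $\gamma$ tends to zero, an active test of weak stochastic transitivity in the dueling bandits problem needs $T^*(\mathbf Q)\ln(1/\gamma)$ duels on the preference relation $\mathbf Q$. The procedure known to attain this bound solves a hard optimization problem in every step. We ask how close a polynomial-time test can come, if its guarantee must hold as soon as $\ln(1/\gamma)$ is polynomially large. Let all winning probabilities differ from $1/2$ by more than a fixed $h>0$. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove that every such test loses an explicit factor $K_h\sim\ln 2/(8h^2)$, in the worst case over all numbers of arms and all relations. A test that verifies a single preferential triangle comes arbitrarily close to the factor $K_h+1/2$, so the best factor is determined up to an additive $1/2$. The loss is purely computational, and it arises only on intransitive relations. For $h=0$, we tie the best factor to the approximability of minimum feedback arc set. It is $O(\log m\log\log m)$ for $m$ arms and, by a recent hardness result, unbounded unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

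**Keywords** Dueling bandits · Stochastic transitivity · Sequential testing · Instance optimality · Feedback arc set

## 1 Introduction

In the dueling bandits problem (Yue and Joachims 2009; Bengs et al. 2021), a learner repeatedly selects two out of $m$ arms and observes which of them wins a noisy comparison. Many algorithms for this setting presuppose *weak stochastic transitivity* (WST), that is, the existence of a ranking in which each arm is likely to beat all arms below it. Haddenhorst et al. (2021) proposed to check this assumption by a sequential test. Their tests are nearly optimal in the worst case under the low noise assumption, which keeps all winning probabilities more than $h$ away from $1/2$.

For individual preference relations, a large gap remains. Haddenhorst et al. derive from Degenne and Koolen (2019) that the asymptotically optimal number of duels on a relation $\mathbf Q$ is $T^*(\mathbf Q)\ln(1/\gamma)$, where $\gamma$ is the error probability. They set the optimal procedure aside because of its computational cost. The bounds for their practical tests are sums over all $\binom m2$ pairs, whereas $T^*(\mathbf Q)=O(h^{-2})$ for every intransitive relation.

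In this paper, we determine how much of this gap can be closed in polynomial time, in the scenario where the test chooses the duels. The answer is governed by

$$K_h:=\frac{\ln\frac{2}{1-2h}}{2h\ln\frac{1+2h}{1-2h}}\sim\frac{\ln2}{8h^2}\qquad(h\to0),$$

the ratio between the evidence gained from the most informative and the least informative duel that the low noise assumption permits. Let $\rho_h$ be the best factor by which a polynomial-time test can exceed $T^*(\mathbf Q)\ln(1/\gamma)$, uniformly over all $m$ and $\mathbf Q$, once $\ln(1/\gamma)$ is at least a polynomial in $m$. For every fixed rational $h\in(0,1/2)$, we prove

$$K_h\le\rho_h\le K_h+\tfrac12 .$$

The lower bound assumes the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and the upper bound is unconditional. For $h=0.01$, this places $\rho_h$ between $891.5$ and $892.1$. In contrast, the factor $1+\varepsilon$ is attainable with unlimited computation. On transitive relations, it is attainable in polynomial time.

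After formalizing the question (Sect. 4), we express $T^*(\mathbf Q)$ as a covering problem and show that any efficient test can be made to produce solutions of it (Sect. 5). The lower bound follows from an adaptive reduction, in which the test supplies the updates of a perceptron (Sect. 6). We then construct nearly matching tests (Sect. 7) and drop the low noise assumption (Sect. 8). Related work and background are covered in Sects. 2 and 3. All proofs are given in the appendix.

## 2 Related work

Tests of WST for a fixed data set go back at least to Iverson and Falmagne (1985), and Toyoda (2026) recently analyzed a likelihood-ratio test with intransitivity as its null hypothesis. The closest work is that of Haddenhorst et al. (2021), whose model we adopt; see also Haddenhorst (2022). They observe that one particular optimal procedure is computationally demanding. This leaves open whether a different procedure could be both fast and nearly optimal.

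Asymptotically optimal procedures for pure exploration were developed by Garivier and Kaufmann (2016) and Degenne and Koolen (2019). Exponentially many alternatives need not be an obstacle: Tzeng et al. (2023) attain the optimum in polynomial time for combinatorial semi-bandits with an efficient maximization oracle. Brukhim et al. (2025) construct a class of reward functions for which bandit learning is statistically easy but computationally hard. In our problem, the noiseless task is merely to check a tournament for cycles.

Our hardness results rest on those for minimum feedback arc set (Guruswami et al. 2011; OpenAI 2026). For tournaments whose weights have a bounded ratio, that problem admits a polynomial-time approximation scheme (Kenyon-Mathieu and Schudy 2007). This does not help an active test, whose best allocation of duels may be supported on a sparse subgraph.

We borrow several techniques. Sample complexity is written as a covering program by Chen et al. (2017), and the separation of exploration from verification appears there and in Karnin (2016). We also use the perceptron argument of Novikoff (1962), the blocking duality of Fulkerson (1971), and multiplicative weights with an approximate oracle (see Arora et al. 2012).

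## 3 Theoretical background

### 3.1 Dueling bandits and weak stochastic transitivity

Let $m\ge3$ and $N:=\binom m2$. A preference relation is a matrix $\mathbf Q=(q_{i,j})\in[0,1]^{m\times m}$ with $q_{i,j}+q_{j,i}=1$. A duel of $i$ and $j$ is won by $i$ with probability $q_{i,j}$, independently of the past. For $h\in[0,1/2)$, put

$$\Delta(\mathbf Q):=\min_{i\ne j}|q_{i,j}-1/2|,\qquad \mathcal Q_m^h:=\{\mathbf Q:\Delta(\mathbf Q)>h\}.$$

Throughout, $h$ is a fixed rational number.

Each $\mathbf Q\in\mathcal Q_m^0$ defines a tournament $G_{\mathbf Q}$, whose arcs are the pairs $e=(i,j)$ with $q_e:=q_{i,j}>1/2$. The relation satisfies WST exactly if $G_{\mathbf Q}$ is acyclic. This splits $\mathcal Q_m^h$ into $\mathcal Q_m^h(\mathrm{WST})$ and $\mathcal Q_m^h(\neg\mathrm{WST})$. We write $\mathrm{kl}(p,q)$ for the Kullback–Leibler divergence of Bernoulli distributions, and $x(F):=\sum_{e\in F}x_e$.

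### 3.2 Feedback arc sets

An *oriented graph* is a digraph without loops and 2-cycles. For a ranking $\sigma$ of its vertices, $\mathrm{back}_H(\sigma)$ denotes the set of arcs $(i,j)$ of $H$ such that $\sigma$ places $j$ before $i$. Given arc weights $w$, the minimum weight of a feedback arc set is

$$\mathrm{fas}(H,w):=\min_\sigma w(\mathrm{back}_H(\sigma)).$$

We use three known results. The first one assumes the Unique Games Conjecture (UGC) of Khot (2002).

- **(F1)** (Guruswami et al. 2011) Under the UGC, the following is NP-hard for every $\eta>0$. Given a weighted digraph of total weight 1, distinguish whether some ranking has forward arcs of weight at least $1-\eta$, or every ranking has forward arcs of weight at most $1/2+\eta$.
- **(F2)** (Even et al. 1998, building on Seymour 1995) On weighted digraphs with $m$ vertices, minimum feedback arc set has a deterministic polynomial-time $O(\log m\log\log m)$-approximation algorithm.
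- **(F3)** (OpenAI 2026, preprint) The minimum size of a directed feedback vertex set is NP-hard to approximate within any constant factor.

Only Corollary 8.2 uses (F3), which we understand in the usual sense of approximating the optimal value.

## 4 Efficient online transitivity testing

We use the same bound $\gamma=e^{-L}$, with $L\in\mathbb N$, for both types of error.

**Definition 4.1** A **test** for $h$ is a probabilistic algorithm $\mathcal A$ that receives $m$ and $L$, chooses duels adaptively, and returns WST or $\neg$WST after $T^{\mathcal A}$ duels. It must terminate almost surely on every $\mathbf Q\in\mathcal Q_m^0$, and err with probability at most $e^{-L}$ on every $\mathbf Q\in\mathcal Q_m^h$.

For $\mathbf Q\in\mathcal Q_m^h$, define

$$\frac1{T^*(\mathbf Q)}:=\sup_{v}\ \inf_{\mathbf Q'}\ \sum_{i<j}v_{i,j}\,\mathrm{kl}(q_{i,j},q'_{i,j}).\tag{1}$$

Here, $v$ ranges over the probability distributions on pairs, and $\mathbf Q'$ over the relations in $\mathcal Q_m^h$ whose correct answer differs from that of $\mathbf Q$. Every test satisfies $\liminf_{L\to\infty}\mathbb E_{\mathbf Q}[T^{\mathcal A}]/L\ge T^*(\mathbf Q)$, and this bound is attainable (Haddenhorst et al. 2021, Sect. 5).

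**Definition 4.2** A test $\mathcal A$ is **efficient** if, for every $t$, its computation until it terminates or requests duel number $t+1$ takes time polynomial in $m$, $L$ and $t$. It is **$\rho$-competitive** if there is a polynomial $p$ such that

$$\mathbb E_{\mathbf Q}[T^{\mathcal A}]\le\rho\,T^*(\mathbf Q)\,L\qquad\text{for all } m\ge3,\ \mathbf Q\in\mathcal Q_m^h,\ L\ge p(m,1/\Delta(\mathbf Q)).$$

We write $\rho_h$ for the infimum of the constants $\rho$ for which an efficient $\rho$-competitive test for $h$ exists.

For $h>0$, the threshold on $L$ is simply a polynomial in $m$. Some threshold of this kind is needed, since a running time polynomial in $L$ permits enumerating all rankings once $L\ge m!$. Whenever $\rho\ge1$ depends on $m$, we assume it to be rational, polynomially bounded and computable in polynomial time.

## 5 Reduction to a covering problem

Let $d_h(q):=\mathrm{kl}(q,1/2-h)$, which is increasing on $[1/2,1]$. The **cost** of an arc $e$ of $G_{\mathbf Q}$ is $c_e:=1/d_h(q_e)$. All costs lie between

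$$c_{\min}:=1/d_h(1)\qquad\text{and}\qquad c_{\max}:=1/d_h(1/2+h),$$

and $K_h=c_{\max}/c_{\min}$. For $h=0$, we have $c_{\max}=K_0=\infty$.

**Definition 5.1** Let $G=([m],E)$ be a tournament. A set $F\subseteq E$ is **critical** if reversing it changes whether $G$ is acyclic. A **certificate** for $G$ is a vector $x\in[0,\infty)^E$ with $x(F)\ge1$ for all critical $F$. We denote the minimum of $c\cdot x$ over all certificates by $\mathrm{opt}(G,c)$.

Truncating the entries of a certificate at 1 leaves it a certificate. If $G$ has a cycle, the critical sets are exactly the sets $\mathrm{back}_G(\sigma)$. In that case, the indicator vector of any directed cycle is a certificate.

**Proposition 5.2** *Every $\mathbf Q\in\mathcal Q_m^h$ satisfies $T^*(\mathbf Q)=\mathrm{opt}(G_{\mathbf Q},c)\ge c_{\min}$. If $G=([m],E)$ is an acyclic tournament with positive costs $c$, then*

$$\mathrm{opt}(G,c)=c(E)-\max_M c(M),$$

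*where $M$ ranges over the matchings whose arcs join neighbors in the ranking of $G$. In this case, an optimal certificate can be computed in polynomial time.*

In particular, WST can be confirmed with $\lfloor m/2\rfloor$ pairs left undecided. This corrects the count $\lfloor(m+1)/3\rfloor$ in Sect. 8.1 of Haddenhorst et al. (2021): for $m=4$, the four arcs from $\{1,2\}$ to $\{3,4\}$ already force acyclicity.

A test returns a single bit and need not compute a certificate. The next lemma recovers one from its behavior on a simulated environment.

**Lemma 5.3** *Let $\mathcal A$ be an efficient test for $h\ge0$, and let $\varepsilon>0$. There are a constant $C$ and a randomized algorithm* Extract *as follows. Its input consists of a relation $\mathbf Q\in\mathcal Q_m^h(\neg\mathrm{WST})$ with rational entries in $(0,1)$, a rational $B\ge c_{\min}$, an integer $L\ge Cm^2$, and $\delta\in(0,1)$. In time polynomial in the input length, $B$, $L$ and $\ln(1/\delta)$, it either fails or returns a vector $x$ with entries in $[0,1]$. With probability at least $1-\delta$, both of the following hold:*

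*(a) If it returns $x$, then $x$ is a certificate for $G_{\mathbf Q}$ with $c\cdot x\le(1+\varepsilon)B$.*

*(b) If $\mathcal A$ satisfies $\mathbb E_{\mathbf Q}[T^{\mathcal A}]\le BL$ on input $(m,L)$, then* Extract *does not fail.*

## 6 Lower bounds for efficient testing of weak stochastic transitivity

Our main result says that an efficient test can be almost as slow on the statistically easiest intransitive relations as if all their duels were maximally noisy.

**Theorem 6.1** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $h\in(0,1/2)$ and $\varepsilon\in(0,1)$, let $\mathcal A$ be an efficient test for $h$, and let $p$ be a polynomial. For infinitely many $m$, there are $\mathbf Q\in\mathcal Q_m^h(\neg\mathrm{WST})$ and $L\ge p(m)$ with*

$$T^*(\mathbf Q)\le(2+\varepsilon)\,c_{\min}\qquad\text{and}\qquad\mathbb E_{\mathbf Q}[T^{\mathcal A}]>(2-\varepsilon)\,c_{\max}\,L .$$

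*Consequently, $\rho_h\ge K_h$.*

For small $h$, about $2\log_2(1/\gamma)$ duels suffice on these relations, while the efficient test uses about $\ln(1/\gamma)/(4h^2)$ or more.

To prove the theorem, we take a weighted oriented graph $H$ and use the test to decide whether $\mathrm{fas}(H,w)$ is close to $0$ or close to $1/2$. The arcs of $H$ receive a winning probability $q^+$ near 1. All other pairs are oriented somehow and receive a winning probability $q^-$ near $1/2+h$. If $\mathrm{fas}(H,w)$ is close to $1/2$, then $T^*$ is close to $2c_{\min}$, whatever the orientation.

The difficulty is that the test might also stop early when $H$ has an almost perfect ranking $\sigma$. First, it could concentrate on the few arcs of $H$ that disagree with $\sigma$. We prevent this by running it repeatedly and retiring arcs that it has used too much. Second, it could exploit noisy arcs that we have oriented against $\sigma$. For example, a short path in $H$ closed by one noisy arc costs only about $c_{\max}$.

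We handle the second problem by learning the orientation. A certificate of cost below $2c_{\max}$ puts weight below roughly 2 on the noisy arcs, yet on average it must put weight almost 1 on those that disagree with $\sigma$. Thus, a weighted majority of the noisy arcs it uses are wrongly oriented. A perceptron can receive such feedback only $O(m^2)$ times. Algorithm 1 combines the two devices, with parameters specified in Appendix B.

---

**Algorithm 1** Deciding whether $\mathrm{fas}(H,w)$ is small or large

**Parameters:** $q^+,q^-,B,L,\delta,R,\Lambda$
**Input:** an oriented graph $H=([m],A)$ with weights $w$ of total 1

Set $y\leftarrow0\in\mathbb R^A$ and $z\leftarrow0\in\mathbb R^{m\times m}$. For $t=1,\dots,R$:

1. Let $A_t:=\{e\in A:y_e+1\le\Lambda w_e\}$.
2. Orient each pair not covered by $A_t$ as an arc $(i,j)$ with $z_{i,j}\ge0$. Let $U_t$ be the set of these arcs.
3. Let $\mathbf Q_t$ have the value $q^+$ on $A_t$ and $q^-$ on $U_t$.
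4. If $\mathbf Q_t$ satisfies WST, or else if Extract$(\mathbf Q_t,B,L,\delta)$ fails, **return** "small". Otherwise, let $x^t$ be the output of Extract.
5. For $e\in A_t$, add $x^t_e$ to $y_e$. For $e=(i,j)\in U_t$, subtract $x_e^t$ from $z_{i,j}$ and add it to $z_{j,i}$.

If all $R$ rounds are completed, **return** "large".

---

## 7 Nearly matching tests

We now turn certificates into tests. A **planner** is a deterministic algorithm that maps a non-acyclic tournament with positive rational costs to a certificate with entries in $[0,1]$. We call it *polynomial* if its running time is polynomial in the input length and in the ratio of the largest to the smallest cost.

---

**Algorithm 2** Estimate, plan and verify

**Parameters:** $h$ and a planner
**Input:** $m$, $L$

Set $k:=\lceil L^{1/4}\rceil$. For $r=1,2,\dots$, with $\zeta:=1/(kr)$ and $n:=mk^3r^2$:

1. Duel every pair $n$ times. Let $\hat G$ be the empirical majority tournament, with ties broken arbitrarily. For each of its arcs $e$, let $u_e$ be the empirical win rate minus $2\zeta$.
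2. If $u_e<1/2+\zeta$ for some $e$, go to the next round.
3. Compute rationals $\hat c_e$ with $1\le\hat c_e\,d_h(u_e)\le1+\zeta$. Obtain a certificate $x$ for $(\hat G,\hat c)$, from Proposition 5.2 if $\hat G$ is acyclic and from the planner otherwise.
4. Duel every arc $e$ another $n+\lceil(L+r)\hat c_ex_e\rceil$ times.
5. If every arc $e$ has win rate at least $u_e$ in the duels of step 4, **return** WST if $\hat G$ is acyclic and $\neg$WST otherwise.

---

**Proposition 7.1** *Let $h\in[0,1/2)$, $\varepsilon>0$ and $\rho=\rho(m)\ge1$. For every planner, Algorithm 2 is a test, and it is efficient if the planner is polynomial. Moreover:*

*(a) On $\mathcal Q_m^h(\mathrm{WST})$, it satisfies the inequality of Definition 4.2 with the factor $1+\varepsilon$.*

*(b) Suppose that the planner achieves cost at most $\rho\cdot\mathrm{opt}$ on all inputs with cost ratio at most $(1+\varepsilon)K_h$. Then the test is $(1+\varepsilon)\rho$-competitive.*

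A planner may solve the linear program of Definition 5.1 exactly, in exponential time. Hence $(1+\varepsilon)$-competitive tests exist, and the loss in Theorem 6.1 is due to the running time alone. Among polynomial planners, a very simple one is nearly the best.

**Lemma 7.2** *Every non-acyclic tournament $G$ with costs in $[1,\kappa]$ contains a directed triangle of cost at most $(\kappa+1/2)\,\mathrm{opt}(G,c)$.*

Using the planner that returns a cheapest directed triangle, and letting $\varepsilon\to0$ in Proposition 7.1, we obtain the upper bound below. The lower bound is Theorem 6.1.

**Theorem 7.3** *For $h\in(0,1/2)$, we have $\rho_h\le K_h+1/2$. If the UGC holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then*

$$K_h\le\rho_h\le K_h+1/2 .$$

The remaining gap cannot be closed by choosing a better cycle, as the following unconditional example shows.

**Proposition 7.4** *For all $\kappa\ge1$ and $\varepsilon>0$, there is a non-acyclic tournament $G$ with costs in $\{1,\kappa\}$ such that $\mathrm{opt}(G,c)\le2+\varepsilon$, while every directed cycle costs at least $2\kappa+1$.*

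## 8 Testing without the low noise assumption

For $h=0$, costs are unbounded. The best factor then lies between the best ratio for estimating the weight of a minimum feedback arc set and the best ratio for finding one.

**Theorem 8.1** *Let $\varepsilon>0$ and $\rho=\rho(m)\ge1$.*

*(a) Suppose that weighted minimum feedback arc set has a deterministic polynomial-time $\rho$-approximation algorithm. Then, for every $h\in[0,1/2)$, there is an efficient $(1+\varepsilon)\rho$-competitive test.*

*(b) Suppose that there is an efficient $\rho$-competitive test for $h=0$. Then, for oriented graphs on $m$ vertices with positive integer weights given in unary, a number between $\mathrm{fas}(H,w)$ and $(1+\varepsilon)\rho\,\mathrm{fas}(H,w)$ can be computed in randomized polynomial time, with probability at least $2/3$.*

Both parts follow from one lemma, because certificates and feedback arc sets define mutually dual covering problems.

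**Corollary 8.2** *For every $h\in[0,1/2)$, there is an efficient $O(\log m\log\log m)$-competitive test. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, (F3) implies $\rho_0=\infty$. The same conclusion holds with the UGC in place of (F3).*

The first statement also shows that, for small $h$, the full factor $K_h$ is forced only when the number of arms is very large.

## 9 Conclusion

Under the low noise assumption, the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we have determined up to an additive $1/2$ the factor by which efficient WST tests must miss the instance-wise optimum. Confirming transitivity takes many duels, but these can be planned optimally in polynomial time. Refuting it may take very few duels, but in the worst case an efficient test can do little better than to verify a cheapest triangle.

The exact position of $\rho_h$ in $[K_h,K_h+1/2]$ remains open. It would also be of interest to know how the best factor depends jointly on $m$ and $h$, and how much is lost at moderate confidence levels, which our lower bounds do not address.

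## Appendix A: Proofs for Section 5

**Proof of Proposition 5.2.** The tournaments of the relations $\mathbf Q'$ in (1) are exactly those obtained from $G_{\mathbf Q}$ by reversing a critical set $F$. For fixed $F$, the infimum is approached by keeping $q'_e=q_e$ outside $F$ and letting $q'_e\uparrow1/2-h$ on $F$. The inner infimum therefore equals $D(v):=\min_F\sum_{e\in F}v_e/c_e$.

If $D(v)>0$, then $x_e:=v_e/(c_eD(v))$ is a certificate of cost $1/D(v)$. Conversely, a certificate $x$ yields $v_e:=c_ex_e/(c\cdot x)$ with $D(v)\ge1/(c\cdot x)$. This proves $T^*=\mathrm{opt}$. Since $m\ge3$, a critical set exists, so $T^*\ge c_{\min}$.

Now let $G$ be acyclic, with arcs $(i,j)$ for $i<j$, and put $a_i:=(i,i+1)$. Reversing a single arc $(i,j)$ with $j\ge i+2$ creates a directed triangle, and so does reversing $\{a_i,a_{i+1}\}$. A set containing none of these critical sets consists of pairwise disjoint arcs $a_i$. Reversing it only swaps neighbors in the ranking, so it is not critical.

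Hence $x\ge0$ is a certificate exactly if $x_{(i,j)}\ge1$ for $j\ge i+2$ and $x_{a_i}+x_{a_{i+1}}\ge1$ for all $i\le m-2$. The latter constraints form the vertex cover program of a path. As a path is bipartite, this program has a 0/1 optimum. Its zeros form a matching of maximum cost, which dynamic programming finds in polynomial time. ∎

**Proof of Lemma 5.3.** Fix a rational $\xi\in(0,1/4)$ with $(1+\xi)^2/(1-4\xi)\le1+\varepsilon$. Choose $C$ such that $L\ge Cm^2$ implies $L\ge1/\xi$ and $2N\le\xi c_{\min}L$. Let $M:=\lceil BL/\xi\rceil$, and let $n_e$ be the expected number of duels of $e$ among the first $\min(T^{\mathcal A},M)$ duels under $\mathbf Q$.

Extract simulates $O(M^2\ln(N/\delta))$ independent runs of $\mathcal A$ on $\mathbf Q$, each cut off after $M$ duels, and adds 1 to each average count. By Hoeffding's inequality, the resulting numbers satisfy

$$n_e\le\hat n_e\le n_e+2\quad\text{for all }e\tag{2}$$

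with probability at least $1-\delta$. The exponentially small error from simulating rational probabilities with fair coins is absorbed in $\delta$.

Extract fails if $\sum_e\hat n_e>(1+\xi)BL$. Otherwise, it computes rationals $\bar d_e$ with $1\le\bar d_ec_e\le1+\xi$ and returns

$$x_e:=\min\Big\{1,\ \frac{\hat n_e\bar d_e}{(1-4\xi)L}\Big\}.$$

The running time is as claimed because $\mathcal A$ is efficient.

Assume (2). If $\mathbb E_{\mathbf Q}[T^{\mathcal A}]\le BL$, then $\sum_e\hat n_e\le BL+2N\le(1+\xi)BL$. This proves (b).

For (a), suppose that Extract does not fail. Then $c\cdot x\le(1+\xi)^2B/(1-4\xi)\le(1+\varepsilon)B$. Moreover, $\mathbb E_{\mathbf Q}[\min(T^{\mathcal A},M)]\le2BL$, so $\mathbb P_{\mathbf Q}(T^{\mathcal A}>M)\le2\xi$. The event $S$ that $\mathcal A$ returns $\neg$WST after at most $M$ duels thus satisfies

$$\mathbb P_{\mathbf Q}(S)\ge1-2\xi-e^{-L}\ge1-3\xi .$$

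Let $F$ be critical and $q'\in(0,1/2-h)$. Replacing $q_e$ by $q'$ for all $e\in F$ gives a relation $\mathbf Q'\in\mathcal Q_m^h(\mathrm{WST})$, so $\mathbb P_{\mathbf Q'}(S)\le e^{-L}$. We apply the change-of-measure inequality (Kaufmann et al. 2016, Lemma 1) at the stopping time $\min(T^{\mathcal A},M)$, followed by $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$:

$$\sum_{e\in F}n_e\,\mathrm{kl}(q_e,q')\ \ge\ \mathrm{kl}\big(\mathbb P_{\mathbf Q}(S),\mathbb P_{\mathbf Q'}(S)\big)\ \ge\ (1-3\xi)L-\ln2\ \ge\ (1-4\xi)L .$$

Letting $q'\uparrow1/2-h$ gives $\sum_{e\in F}n_e/c_e\ge(1-4\xi)L$. Hence $x(F)\ge1$. ∎

## Appendix B: Proof of Theorem 6.1

**The hard problem.** For $\eta\in(0,1/4)$, consider oriented graphs $H$ with weights $w$ of total 1. Call such an instance *small* if $\mathrm{fas}(H,w)\le\eta$, and *large* if $\mathrm{fas}(H,w)\ge1/2-\eta$. Under the UGC, distinguishing the two cases is NP-hard.

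To see this, take an instance of (F1) with parameter $\eta/2$. Let $s$ be the weight of its loops plus $\sum_{i<j}\min(w_{i,j},w_{j,i})$. Every ranking has non-forward weight at least $s$, so we may assume $s\le\eta/2$. Delete the loops and cancel opposite weights. This lowers the non-forward weight of every ranking by exactly $s$, and leaves total weight in $[1/2,1]$. After normalization, the two cases of (F1) become small and large instances.

**Parameters.** Suppose that the theorem fails. Then, for all sufficiently large $m$, all $L\ge p(m)$ and all $\mathbf Q\in\mathcal Q_m^h(\neg\mathrm{WST})$,

$$T^*(\mathbf Q)\le(2+\varepsilon)c_{\min}\quad\Longrightarrow\quad\mathbb E_{\mathbf Q}[T^{\mathcal A}]\le(2-\varepsilon)c_{\max}L.\tag{3}$$

The finitely many other values of $m$ are handled by brute force.

Choose rationals $a\in(0,1/8)$, $B$ and $1/2+h<q^-<q^+<1$ such that the costs $c^\pm:=1/d_h(q^\pm)$ satisfy

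$$\frac{c^+}{1/2-2a}\le(2+\varepsilon)c_{\min},\qquad(2-\varepsilon)c_{\max}\le B,\qquad(1+a)B\le(2-4a)c^- .\tag{4}$$

This is possible for small $a$, since $c^+\to c_{\min}$ as $q^+\uparrow1$ and $c^-\to c_{\max}$ as $q^-\downarrow1/2+h$. Note that $B\ge c_{\min}$. Put

$$J:=\lceil2K_h\rceil,\qquad\eta:=\frac{a^2}{J+1},\qquad R:=\Big\lceil\frac N{a^2}\Big\rceil,\qquad\Lambda:=\frac{(J+1)R}{a},\qquad\delta:=\frac1{3R}.$$

The number $\eta$ does not depend on $m$. We use Extract with accuracy $a$ and with a polynomially bounded integer $L\ge\max\{p(m),Cm^2\}$. Then Algorithm 1 runs in polynomial time.

With probability at least $2/3$, the conclusions of Lemma 5.3 hold in all calls. We show that the answer is correct on this event. In every completed round, (4) gives $c^+x^t(A_t)+c^-x^t(U_t)\le(2-4a)c^-$, and therefore

$$x^t(A_t)\le J,\qquad x^t(U_t)\le2-4a.\tag{5}$$

**Large instances.** Suppose that round $t$ is reached. Each $e\in A\setminus A_t$ has $\Lambda w_e<y_e+1$. By (5) and $N\le R$,

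$$w(A\setminus A_t)\le\frac{JR+N}{\Lambda}\le a .$$

Every ranking thus has backward weight at least $1/2-\eta-a\ge1/2-2a$ within $A_t$. So $\mathbf Q_t$ violates WST, and the vector that equals $w/(1/2-2a)$ on $A_t$ and zero elsewhere is a certificate.

By Proposition 5.2 and (4), we have $T^*(\mathbf Q_t)\le(2+\varepsilon)c_{\min}$. By (3), (4) and Lemma 5.3(b), Extract does not fail. Hence all rounds are completed, and the answer is "large".

**Small instances.** Let $\sigma$ satisfy $w(\mathrm{back}_H(\sigma))\le\eta$, and suppose that all $R$ rounds are completed. Let $F_t$ be the set of backward arcs of $\sigma$ in $G_{\mathbf Q_t}$. Since $x^t_e\le1$, step 1 ensures that $y_e\le\Lambda w_e$ at all times. Therefore,

$$\sum_{t=1}^Rx^t(F_t\cap A_t)\le\Lambda\eta=aR .$$

Each $x^t$ is a certificate, so $x^t(F_t)\ge1$, and we obtain

$$\sum_{t=1}^Rx^t(F_t\cap U_t)\ge(1-a)R.\tag{6}$$

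Let $s_{i,j}:=1$ if $\sigma$ places $i$ before $j$, and $s_{i,j}:=-1$ otherwise. The matrix $z$ remains skew-symmetric, and we track

$$\Phi:=\sum_{i<j}s_{i,j}z_{i,j},\qquad\Psi:=\sum_{i<j}z_{i,j}^2 .$$

Round $t$ changes $\Phi$ by $x^t(F_t\cap U_t)-x^t(U_t\setminus F_t)=2x^t(F_t\cap U_t)-x^t(U_t)$. By (5) and (6), the final value satisfies

$$\Phi\ge2(1-a)R-(2-4a)R=2aR .$$

Each arc $e=(i,j)\in U_t$ has $z_{i,j}\ge0$ before the update. Its term in $\Psi$ therefore changes by $-2z_{i,j}x_e^t+(x_e^t)^2\le x_e^t$. By (5), the final value satisfies $\Psi\le2R$.

The Cauchy–Schwarz inequality gives $2aR\le\Phi\le\sqrt{N\Psi}\le\sqrt{2NR}$, that is, $R\le N/(2a^2)$. This contradicts the choice of $R$, so the answer is "small".

We have solved an NP-hard problem in randomized polynomial time, contrary to $\mathrm{NP}\not\subseteq\mathrm{BPP}$. This proves the first assertion. An efficient $\rho$-competitive test must therefore satisfy $\rho(2+\varepsilon)c_{\min}\ge(2-\varepsilon)c_{\max}$ for every $\varepsilon\in(0,1)$, whence $\rho\ge K_h$. ∎

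## Appendix C: Proofs for Section 7

**Proof of Proposition 7.1.**

*Error probability.* Let $\mathbf Q\in\mathcal Q_m^h$, and condition on the history up to step 3 of round $r$. Suppose that $\hat G$ suggests the wrong answer. Then the set $F$ of its arcs that are reversed in $G_{\mathbf Q}$ is critical for $\hat G$.

Each $e\in F$ has winning probability below $1/2-h$. By the Chernoff bound, it passes the check in step 5 with probability at most

$$\exp\big(-(L+r)\hat c_ex_e\,d_h(u_e)\big)\le e^{-(L+r)x_e}.$$

These events are conditionally independent, and $x(F)\ge1$. So round $r$ errs with probability at most $e^{-L-r}$. The sum over all $r$ is less than $e^{-L}$.

*Termination.* Let $\mathbf Q\in\mathcal Q_m^0$ and $\Delta:=\Delta(\mathbf Q)$, and consider a round with $4\zeta\le\Delta$. Call it *accurate* if all win rates in step 1 are within $\zeta$ of their means. In an accurate round, $\hat G=G_{\mathbf Q}$ and

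$$1/2+\zeta\le q_e-3\zeta\le u_e\le q_e-\zeta.\tag{7}$$

We have $n\zeta^2=mk$. By Hoeffding's inequality, the probability that the round is inaccurate or fails step 5 is at most $3Ne^{-2mk}\le e^{-mk}=:\theta$, regardless of the past. Since $\zeta\to0$, the algorithm terminates almost surely.

*Running time.* Pinsker's inequality and step 2 give $d_h(u_e)\ge2\zeta^2$, so $c_{\min}\le\hat c_e\le k^2r^2$. In step 3, the round number $r$ is at most the number of duels made so far. Hence a polynomial planner yields an efficient test. The same bound shows that round $r$ uses $O(m^3k^6r^3)$ duels.

*Sample complexity.* Let $\mathbf Q\in\mathcal Q_m^h$ and $k\ge4/\Delta$. Round $r$ is reached with probability at most $\theta^{r-1}$. The expected number of duels in an inaccurate first round and in all later rounds is therefore

$$O\Big(m^3k^6\Big(\theta+\sum_{r\ge2}\theta^{r-1}r^3\Big)\Big)=O(m^3k^6e^{-mk})=O(1).$$

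An accurate first round uses at most $(L+1)\,\hat c\cdot x+O(m^3k^3)$ duels.

To compare $\hat c$ with $c$ in that round, let $\mathrm{Ent}$ denote the binary entropy in nats. It is symmetric and subadditive, and $\mathrm{Ent}(t)\le2\sqrt t$. By (7),

$$0\le d_h(q_e)-d_h(u_e)\le\mathrm{Ent}(q_e-u_e)+(q_e-u_e)\ln\frac{1+2h}{1-2h}\le C_hk^{-1/2}$$

for a constant $C_h$. Also, $d_h(q_e)\ge2\Delta^2$. If $k$ is at least a sufficiently large constant times $\Delta^{-4}$, it follows that $c_e\le\hat c_e\le(1+\varepsilon/2)c_e$ for all $e$. In particular, the cost ratio of $\hat c$ is at most $(1+\varepsilon)K_h$.

Under the hypothesis of (b), we get $\hat c\cdot x\le(1+\varepsilon/2)\rho\,T^*(\mathbf Q)$, and thus

$$\mathbb E_{\mathbf Q}[T^{\mathcal A}]\le(1+\varepsilon/2)\,\rho\,T^*(\mathbf Q)(L+1)+O(m^3L^{3/4}).$$

Since $T^*(\mathbf Q)\ge c_{\min}$, this is at most $(1+\varepsilon)\rho\,T^*(\mathbf Q)L$ for $L\ge C'(m^{12}+\Delta^{-16})$, where $C'$ depends only on $h$ and $\varepsilon$. If $\mathbf Q$ satisfies WST, an accurate round uses an optimal certificate. The same argument with $\rho=1$ then proves (a). ∎

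**Proof of Lemma 7.2.** Let $b\ge1$ be the smallest number such that the arcs of cost at most $b$ contain a directed cycle, and fix such a cycle.

If an arc $(i,j)$ lies in no directed triangle, then $i$ beats $j$ and every arm that $j$ beats. So $i$ has a larger out-degree than $j$. This cannot hold for all arcs of a cycle. Hence some directed triangle contains an arc of cost at most $b$, and this triangle costs at most $b+2\kappa$.

The arcs of cost less than $b$ form an acyclic graph, so some ranking $\sigma$ makes all of them forward. The backward arcs of $\sigma$ and those of the reversed ranking are two disjoint critical sets. Arcs in the first cost at least $b$, and arcs in the second cost at least 1. Thus $\mathrm{opt}(G,c)\ge b+1$. Finally, $(b+2\kappa)/(b+1)\le\kappa+1/2$ because $b\ge1$. ∎

**Proof of Proposition 7.4.** We use the standard deletion method. Let $g:=\lceil2\kappa+1\rceil$, and draw $n:=\lceil m\ln^2m\rceil$ ordered pairs of distinct vertices independently and uniformly. By Hoeffding's inequality and a union bound over the $m!$ rankings, every ranking has at least $(1/2-o(1))n$ backward draws, with probability tending to 1 as $m\to\infty$.

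The expected number of $j$-tuples of draws that form a directed $j$-cycle is at most $(n/(m-1))^j$, which is polylogarithmic in $m$ for $j\le2g$. For some outcome, deleting $o(n)$ draws therefore leaves an oriented graph $H$ without directed cycles of length at most $2g$, in which every ranking still has $(1/2-o(1))n$ backward draws.

Give the arcs of $H$ cost 1 and all other pairs cost $\kappa$. Orient such a pair from $i$ to $j$ if $H$ has a directed path of length at most $g$ from $i$ to $j$. These requirements do not conflict. Orient the remaining pairs arbitrarily.

The multiplicities of the remaining draws, suitably scaled, form a certificate of cost $2+o(1)$. A directed cycle with at most one arc outside $H$ has more than $g$ arcs. Every other directed cycle has two arcs of cost $\kappa$ and at least one further arc. In both cases, it costs at least $2\kappa+1$. ∎

## Appendix D: Proofs for Section 8

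Let $E$ be a set of size $N$, and let $\mathcal S\subseteq[0,1]^E$ be nonempty with $s(E)\ge1$ for all $s\in\mathcal S$. Call $x\ge0$ *feasible* if $x\cdot s\ge1$ for all $s\in\mathcal S$. For $c\in[1,W]^E$, let $\beta(\mathcal S,c)$ be the minimum of $c\cdot x$ over all feasible $x$.

**Lemma D.1** *Suppose that an oracle, given positive weights $y$, returns $s\in\mathcal S$ with $y\cdot s\le\rho\inf_{s'\in\mathcal S}y\cdot s'$. For $\xi\in(0,1/4)$, a feasible $x$ with $c\cdot x\le\rho\,\beta(\mathcal S,c)/(1-3\xi)$ can be computed with $R:=\lceil NW\xi^{-2}\ln N\rceil$ oracle calls and polynomial overhead. In each call, $\max y/\min y\le NW/\xi$.*

**Proof.** Write $\beta:=\beta(\mathcal S,c)$. The all-ones vector is feasible, so $\beta\le NW$. Start with the uniform distribution $p^1$ on $E$. In step $t$, query

$$y^t_e:=\big((1-\xi)p^t_e+\xi/N\big)/c_e,$$

receive $s^t$, put $g^t_e:=s^t_e/c_e\in[0,1]$, and let $p_e^{t+1}$ be proportional to $p^t_e(1+\xi g_e^t)$. The queries have the stated ratio and satisfy $c\cdot y^t=1$. The multiplicative weights bound (Arora et al. 2012) states that

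$$\frac1R\sum_tp^t\cdot g^t\ge(1-\xi)\max_e\bar g_e-\frac{\ln N}{\xi R},\qquad\text{where }\bar g:=\frac1R\sum_tg^t .$$

An optimal feasible $x^*$ satisfies $1\le\sum_ec_ex_e^*\bar g_e\le\beta\max_e\bar g_e$. Moreover, $\ln N/(\xi R)\le\xi/\beta$. Since $y^t\cdot s^t\ge(1-\xi)p^t\cdot g^t$, the step $t$ that maximizes $y^t\cdot s^t$ has

$$y^t\cdot s^t\ge(1-\xi)(1-2\xi)/\beta\ge(1-3\xi)/\beta .$$

For this $t$, the vector $x:=\rho\,y^t/(y^t\cdot s^t)$ is feasible by the guarantee of the oracle. Its cost is $\rho/(y^t\cdot s^t)$. ∎

**Proof of Theorem 8.1.** Let $\xi$ be a sufficiently small rational constant, depending on $\varepsilon$.

(a) For a non-acyclic tournament $G$, let $\mathcal S$ consist of the indicator vectors of the sets $\mathrm{back}_G(\sigma)$. The feasible vectors are then the certificates. The approximation algorithm, followed by a topological sort, is an oracle for Lemma D.1. After scaling the costs and truncating the output at 1, we obtain a polynomial planner with ratio $\rho/(1-3\xi)$. Now apply Proposition 7.1.

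(b) We may assume that $H$ has a cycle, so that $\mathrm{fas}(H,w)\ge1$. Extend $H$ to a tournament $G=([m],E)$. Let $Z:=\lceil N/\xi\rceil$, and put $w':=Zw$ on $H$ and $w':=1$ elsewhere. Then

$$Z\,\mathrm{fas}(H,w)\le\mathrm{fas}(G,w')\le(1+\xi)Z\,\mathrm{fas}(H,w).\tag{8}$$

This time, let $\mathcal S$ be the set of certificates for $G$ in $[0,1]^E$. We claim that $\beta(\mathcal S,w')=\mathrm{fas}(G,w')$. The indicator vector of each $\mathrm{back}_G(\sigma)$ is feasible, which gives one inequality. For the other, the vector $s_e:=\min\{1,w'_e/\mathrm{fas}(G,w')\}$ belongs to $\mathcal S$. So every feasible $x$ satisfies $w'\cdot x\ge\mathrm{fas}(G,w')\,s\cdot x\ge\mathrm{fas}(G,w')$.

It remains to implement the oracle. Given $y$, let $\lambda:=2/\min y$. Since $c_{\min}=1/\ln2<2$, bisection finds rationals $q_e\in(1/2,1)$ whose costs satisfy $\lambda y_e\le c_e\le(1+\xi)\lambda y_e$. They define a relation $\mathbf Q$ with $G_{\mathbf Q}=G$. The ratio of $y$ is polynomially bounded, so the costs are too, and logarithmically many bits per entry suffice. As $\mathrm{kl}(q,1/2)\le4(q-1/2)^2$, the quantity $1/\Delta(\mathbf Q)$ is polynomially bounded as well.

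Choose a polynomially bounded $L$ above the thresholds of Definition 4.2 and Lemma 5.3. Fix a rational $B_0\in[c_{\min},(1+\xi)c_{\min}]$. Run Extract with accuracy $\xi$ for $B=B_0(1+\xi)^j$, $j=0,1,\dots$, up to a polynomial bound exceeding $6\rho\max_ec_e$, and return its first output $s$. Take $\delta$ so small that Lemma 5.3 holds in all calls of the whole computation with probability at least $2/3$.

A directed triangle shows that $T^*(\mathbf Q)\le3\max_ec_e$. By competitiveness, an output is produced for some $B\le(1+\xi)\rho\,T^*(\mathbf Q)$. Thus $s\in\mathcal S$ and $c\cdot s\le(1+\xi)^2\rho\,T^*(\mathbf Q)$, so the oracle has ratio $(1+\xi)^3\rho$.

Lemma D.1 now yields a feasible $x$. By (8), the number $w'\cdot x/Z$ lies between $\mathrm{fas}(H,w)$ and $\frac{(1+\xi)^4}{1-3\xi}\rho\,\mathrm{fas}(H,w)$. ∎

**Proof of Corollary 8.2.** The first statement follows from (F2) and Theorem 8.1(a).

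If $\rho_0<\infty$, then Theorem 8.1(b) estimates $\mathrm{fas}$ within a constant factor. Given a digraph, split each vertex $v$ into an arc $(v_{\rm in},v_{\rm out})$, and replace each arc $(u,v)$ by a path of length two from $u_{\rm out}$ to $v_{\rm in}$. The result is an oriented graph whose minimum feedback arc set has the size of a minimum feedback vertex set of the original. So (F3) implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

Alternatively, replace the weights of the instances in Appendix B by $\lceil Nw_e/\eta\rceil$. Small instances then have $\mathrm{fas}\le2N$, and large ones have $\mathrm{fas}\ge N/(4\eta)$. For sufficiently small $\eta$, a constant-factor estimate separates them, so the UGC implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
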